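# Grid Clustering Generalizes at a Fractional Power of Its Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for classifiers built on a grid clustering of $d$ categorical features charge every feature value for all the information $I$ that its cluster retains. We ask whether this charge is necessary when the table of cell labels is simple, in the sense that its slices have VC-dimension at most $k$. We prove that for fixed $d$ the charge drops to the order of $(k(1+I))^{1-1/d}$, for every data distribution and every stochastic clustering. For two features with $n$ values and $m$ clusters, the familiar term $n\ln m$ thus becomes $n\sqrt{k\ln m}$. A construction shows that the new rate is optimal, up to a factor depending only on $d$, whenever $k\ge\log_2\log_2 m$ and the new rate is below the old one. For independent features the dependence on $m$ drops further, to $\ln\ln m$, and this factor is nearly necessary.

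## 1. Introduction

A classifier based on grid clustering maps each of $d$ categorical features to a cluster and then looks up a label in a table indexed by the $d$ clusters. In collaborative filtering the features are a viewer and a movie, and the table gives the rating that each type of viewer assigns to each type of movie. Seldin and Tishby (2008) bounded the generalization error of such classifiers by charging once for the table and once for the clusterings. A feature with $n_i$ values costs $n_iI_U(X_i;C_i)$, which is $n_i\ln m$ for a balanced partition into $m$ clusters. When the features have many values, this is the dominant cost.

They also observed that for a single feature the number of clusters is immaterial, because only the label of a value's cluster matters. We ask how much of this observation survives when there are several features.

Consider a new viewer who arrives after the movies have been clustered. The number of ratings needed to place this viewer is governed by the VC-dimension $k$ of the rows of the table, which may be far smaller than $\ln m$. The same holds for a new movie and the columns. Now suppose that all viewers and all movies must be placed together, with neither side known in advance. Does each of them cost $k$ ratings, or $\ln m$?

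We show that in the worst case the cost is the geometric mean $\sqrt{k\ln m}$, at least for $k\ge\log_2\log_2m$. For $d$ features it is the smaller of $\ln m$ and $(k\ln m)^{1-1/d}$. The exponent vanishes at $d=1$ and tends to one as $d$ grows, so it connects the single-feature observation with the general bound. In the upper bound, $\ln m$ can be replaced by one plus the mutual information of a stochastic clustering.

To our knowledge this question has not been considered before. Later PAC-Bayesian bounds for co-clustering (Seldin & Tishby, 2010; Seldin, 2010) remain linear in the information. The term $n\ln m$ is minimax optimal for biclustering with an unrestricted table under squared loss (Gao, Lu, Ma & Zhou, 2016). It can be avoided when the table is the sign pattern of a low rank matrix (Srebro, Alon & Jaakkola, 2005). That argument is algebraic, and tables of VC-dimension two may have sign rank polynomial in $m$ (Alon, Moran & Yehudayoff, 2016). Coregliano and Malliaris (2024) and Holzman, Moran and Shlimovich (2026) study uniform convergence on product spaces through the restrictions of a hypothesis class to axis-parallel lines. That is a different quantity, since grid clusterings shatter whole lines even with a two by two table.

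Existing bounds for grid clustering pay for a description of the entire clustering. The main idea of our proof is to describe only the clusters of a small random set of values. All other values are replaced, a few features at a time, by cheaply described substitutes that make nearly the same errors.

## 2. A Brief Review of the Known Bounds

We compare our results with the following refinement of the bound of Seldin and Tishby (2008), stated as Theorem 1 in (Seldin, 2010). In the notation of the next section, with probability at least $1-\delta$, all classifiers $Q$ satisfy

$$kl(\hat L(Q)\|L(Q))\le\frac{\sum_i\big(n_iI_U(X_i;C_i)+m_i\ln n_i\big)+(\prod_i m_i)\ln n_y+\frac12\ln(4N)-\ln\delta}{N}.\tag{1}$$

We use two classical results. In both, $\mathcal F$ is a finite class of $\{0,1\}$-valued functions of VC-dimension at most $V$, where $V\ge1$.

**Theorem 1** (Uniform convergence)**.** *Let $\Phi$ be the largest absolute difference, over $\mathcal F$, between an expectation and the average over $t$ i.i.d. observations. Then $(\mathbb E\Phi^4)^{1/4}\le K_0\sqrt{V/t}$ for an absolute constant $K_0\geq 1$.*

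The bound on $\mathbb E\Phi$ is in (Vershynin, 2018, Section 8.3), and the fourth moment follows by McDiarmid's inequality. Conversely, suppose that a class of binary classifiers shatters $V\le N$ points. Then every learning algorithm with $N$ examples has expected excess error $\Omega(\sqrt{V/N})$ on some distribution (Devroye & Lugosi, 1995).

**Theorem 2** (Haussler, 1995)**.** *For any distribution and any $\varepsilon\in(0,1)$ there is a subset of $\mathcal F$ of size at most $e(V+1)(2e/\varepsilon)^V$ such that each member of $\mathcal F$ disagrees with some member of the subset with probability at most $\varepsilon$.*

We also need a coarse net of distributions. Let $\mathcal R_m$ consist of the distributions on $\{1,..,m\}$ that are proportional to a vector of positive integers with sum at most $2m$. Then

$$|\mathcal R_m|\le\tbinom{2m}{m}\le4^m,\qquad\text{and every distribution }\mu\text{ satisfies }\mu\le2r\text{ for some }r\in\mathcal R_m.\tag{2}$$

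For the second claim, take $r(c)$ proportional to $\lfloor m\mu(c)\rfloor+1$.

## 3. A Formal Definition of the Slice Dimension

Feature $i\in[d]=\{1,..,d\}$ takes values in a set $\mathcal X_i$ of size $n_i$. We regard these sets as disjoint, call their elements *values*, and put $n=\sum_in_i$. The label set $\mathcal Y$ has size $n_y\geq 2$. Examples $(\bar x,y)$ are drawn from an unknown distribution $p$.

Feature $i$ has a set $\mathcal C_i$ of $m_i\le n_i$ clusters. A *table* is a map $g:\mathcal C_1\times..\times\mathcal C_d\to\mathcal Y$. A *hard clustering* $h$ assigns a cluster to every value. Its loss function is

$$f_h(\bar x,y)=\mathbf 1[g(h(x_1),..,h(x_d))\ne y].$$

We write $V(g)$ for the VC-dimension of the class of all $f_h$.

A *stochastic clustering* $q$ draws the clusters independently from distributions $q_i(\cdot|x_i)$. The expected and empirical zero-one losses of the classifier $Q=(q,g)$ are $L(Q)$ and $\hat L(Q)$. As in (Seldin & Tishby, 2008), $I_U(X_i;C_i)$ is the mutual information when $X_i$ is uniform. The average information per value is

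$$I(q)=\frac1n\sum_in_iI_U(X_i;C_i).$$

**Definition 1.** *For a nonempty proper subset $S\subset[d]$, write a cell as $(a,b)$, where $a$ lists its coordinates in $S$ and $b$ lists the others. The* slice *at $a$ is the function $G_a(b,y)=\mathbf 1[g(a,b)\ne y]$. The* slice dimension *$k(g)$ is the least integer $k\ge1$ such that, for every such $S$, the class of slices has VC-dimension at most $k$.*

For a binary table, $k(g)$ is the largest VC-dimension of the rows of a matrix obtained by flattening the table, or one if that is larger. For example, $k(g)<t$ if no flattening contains a $t\times t$ all-ones submatrix and $t$ is replaced by $2t$: a shattered set of $2t$ columns would give $2^t$ rows that equal one on the first $t$ of them. This holds however large the table is.

## 4. Generalization Bound for Tables of Small Slice Dimension

This section contains our main result. The letter $K$ denotes an absolute constant that may change from one occurrence to the next.

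**Theorem 3.** *Let $\pi$ be a fixed distribution over tables. For any $p$, with probability at least $1-\delta$ over an i.i.d. sample of size $N$, all classifiers $Q=(q,g)$ satisfy*

$$|L(Q)-\hat L(Q)|\le Kd^2\sqrt{\frac{n\,\big[k(g)\,(1+I(q))\big]^{1-1/d}}{N}}+\sqrt{\frac{-\ln\pi(g)-\ln\delta}{2N}}.\tag{3}$$

The table, and hence its slice dimension, may be chosen after seeing the data. If $\pi$ first picks the $m_i$ and then the labels uniformly, then $-\ln\pi(g)=\sum_i\ln n_i+(\prod_im_i)\ln n_y$, which is no more than (1) pays. For fixed $d$, the clustering term in (3) is of smaller order than the term $nI(q)$ in (1) once $I(q)\gg k(g)^{d-1}$. Stochastic cell labels are handled by averaging (3) over $g$.

The theorem rests on a combinatorial statement, which does not require $m_i\le n_i$.

**Theorem 4.** *Fix a table $g$ with $k(g)=k$. For each value $x$, let $w_x$ be positive weights on the clusters of its feature with sum at most one. Put $\mathrm{cost}(h)=-\sum_x\ln w_x(h(x))$ and $\mathcal H_B=\{h:\mathrm{cost}(h)\le B\}$, where $B>0$. Then the VC-dimension of $\{f_h:h\in\mathcal H_B\}$ is at most*

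$$Kd^4\,n^{1/d}(kB)^{1-1/d}.\tag{4}$$

*In particular, if all $m_i\le m$ with $m\geq 2$, then $V(g)\le Kd^4\,n\,(k\ln m)^{1-1/d}$.*

The idea is easiest to see for viewers and movies. Reveal the clusters of a random fraction $\eta$ of the movies, at a cost of $\eta n\ln m$. A viewer with many more than $k/\eta$ ratings has rated enough revealed movies to be replaced by a substitute that is described by $O(k)$ bits. The substitutes are then public, so each movie can be fitted against them with another $O(k)$ bits. A shattered set should therefore have size at most of order $\eta n\ln m+nk/\eta$.

Revealing a small random set of variables is familiar from approximation schemes for dense problems (Arora, Karger & Karpinski, 1999). To handle sparse sets of examples with arbitrary overlaps, we use the greedy extraction of spread families from work on sunflowers (Alweiss, Lovett, Wu & Zhang, 2021; Kupavskii & Zakharov, 2024).

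*Proof of Theorem 4.* Let $E$ be a shattered set of $M\ge1$ examples. Its members have distinct tuples $\bar x$, because two examples that differ only in the label cannot both have zero loss. Since $\sum_he^{-\mathrm{cost}(h)}\le1$, we have $2^M\le|\mathcal H_B|\le e^B$. Put

$$t=\lceil(24K_0d)^2k\rceil,\qquad R=32d^2tB/M\ \ge\ 32d^2t\ln2.$$

We will encode a uniformly random loss pattern on $E$ by a short message.

*Groups.* We construct sets $E_U\subseteq E$ for $U\subseteq[d]$. Initially $E_{[d]}=E$ and the other sets are empty. The nonempty $U$ are processed in order of decreasing size, and we call $|U|$ the *level*.

While more than $nR^{d-1}$ examples of $E_U$ remain, choose a nonempty $S\subseteq U$ and a tuple $\bar x_S$ that maximize

$$R^{|S|}\cdot\#\{\text{remaining examples with values }\bar x_S\text{ on }S\}.$$

These examples form a *group* $F$ and are passed on to $E_{U\setminus S}$. When at most $nR^{d-1}$ examples remain, they are *discarded*.

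At each choice, some single value of a feature in $U$ occurs in more than $R^{d-1}$ remaining examples. Hence $R^{|S|}|F|>R^d$. This excludes $S=[d]$, for which $|F|=1$. Thus $S$ is proper and $|F|>R$. By maximality, for each $T\subseteq U\setminus S$ and each tuple $\bar x_T$,

$$\#\{\text{examples of }F\text{ with values }\bar x_T\text{ on }T\}\le|F|R^{-|T|}.\tag{5}$$

An example lies in at most one group of each level, so there are at most $dM/R$ groups. At most $2^dnR^{d-1}$ examples are discarded, and all the others reach $E_\emptyset$.

*Anchors.* For each level $j\in[d]$ and each $s\in[t]$, draw an independent set $P_{j,s}$ that contains each value independently with probability $\rho=d/R<1$.

Consider a group $F$ of level $j$, with its sets $U$ and $S$, and let $r=|U\setminus S|$. Call an example of $F$ *visible* in $P_{j,s}$ if its $r$ values on $U\setminus S$ all belong to $P_{j,s}$. The $s$-th *anchor* of $F$ is a uniformly chosen visible example, if there is one. Let $Z$ be the number of visible examples. Fix $z\in F$ and sort the examples of $F$ by the set $T\subseteq U\setminus S$ on which they agree with $z$. By (5),

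$$\mathbb E[Z\mid z\text{ visible}]\le\sum_{T\subseteq U\setminus S}|F|R^{-|T|}\rho^{\,r-|T|}=|F|\rho^r(1+1/d)^r\le3|F|\rho^r.$$

Jensen's inequality then gives

$$P\{\text{the }s\text{-th anchor is }z\}=\rho^r\,\mathbb E[1/Z\mid z\text{ visible}]\ge\frac1{3|F|}.\tag{6}$$

Let $\omega$ denote all the sets $P_{j,s}$ and all the anchors. The sender and the receiver both know $g$, $E$, the groups and $\omega$.

*The message.* Let $\sigma$ be uniform on $\{0,1\}^E$ and independent of $\omega$. The sender takes a clustering $h\in\mathcal H_B$, depending only on $\sigma$, whose losses on $E$ are $\sigma$. The first part of the message lists $h(x)$ for all $x\in\bigcup_{j,s}P_{j,s}$.

For the second part, each example carries a *current cell*, initially the one given by $h$. The groups are processed by decreasing level, and the following invariant is maintained. When an example enters $E_U$, the coordinates of its current cell in $U$ are still those given by $h$, and its other coordinates are known to the receiver.

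Consider a group $F$ with sets $U$ and $S$. The current cell of $z\in F$ has the form $(a,b_z)$, where $a=h(\bar x_S)$ is common to the group. Its current loss is $G_a(b_z,y_z)$. If $z$ is an anchor, the receiver knows $b_z$ from the invariant and the first part of the message. The sender appends the current losses of the anchors, which takes at most $t$ bits. Both parties find the first tuple $a'$, in a fixed order, that produces these losses on the anchors. They replace $a$ by $a'$ in all current cells of $F$, which preserves the invariant.

At the end the receiver knows the current cell of every example in $E_\emptyset$. It outputs the losses of these cells, and zero for the discarded examples. Call the output $\hat\sigma$.

*The number of errors.* Fix a group $F$ and condition on $\sigma$ and on the randomness of the higher levels. Then $a$ and all $b_z$ are fixed, and the $t$ anchors are i.i.d. on $F\cup\{\text{none}\}$. Consider the functions

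$$z\mapsto\mathbf 1[G_{a'}(b_z,y_z)\ne G_a(b_z,y_z)],$$

indexed by $a'$ and extended by zero to "none". They form a class of VC-dimension at most $k$, and the chosen function vanishes on the anchors. By Theorem 1 and (6), the expected number of losses changed in $F$ is at most $3|F|K_0\sqrt{k/t}\le|F|/(8d)$.

Let $\varepsilon M$ be the expected number of disagreements between $\sigma$ and $\hat\sigma$. Summing over the groups,

$$\varepsilon M\le M/8+2^dnR^{d-1}.\tag{7}$$

*The length of the message.* Each value is listed with probability at most $dt\rho$, independently of $h$. Entropy is at most cross-entropy with respect to the weights $w_x$. Hence, given $\omega$, the first part has conditional entropy at most $dt\rho B=M/32$. The second part has conditional entropy at most $(dM/R)\,t\ln2\le M/32$.

Since $\omega$ is independent of $\sigma$, it follows that $I(\sigma;\hat\sigma)\le M/16$. On the other hand, with $H_2$ the binary entropy,

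$$I(\sigma;\hat\sigma)\ge M(\ln2-H_2(\varepsilon))\ge2M(\tfrac12-\varepsilon)^2.$$

Thus $\varepsilon>1/4$, and (7) yields $M\le2^{d+3}nR^{d-1}$. Substituting $R$ gives $M^d\le2^{d+3}n(32d^2tB)^{d-1}$, which implies (4). The last claim follows with uniform weights. ∎

To pass to stochastic clusterings we use the Poisson functional representation of Li and El Gamal (2018). We include the short calculation that we need.

*Proof of Theorem 3.* Fix a table $g$ with $k(g)=k$, distributions $r_i\in\mathcal R_{m_i}$ and an integer $j\in[n]$. Let $\mathcal Q$ be the set of stochastic clusterings with

$$\sum_i\sum_{x\in\mathcal X_i}D(q_i(\cdot|x)\|r_i)\le nj.$$

For each $x\in\mathcal X_i$ and $c\in\mathcal C_i$, run an independent Poisson process of rate $r_i(c)$. Let $\Pi$ be the collection of these processes, which is independent of the sample. Let $T_x(c)$ be the first arrival time of the process $(x,c)$, and let $J_x(c)$ be its rank among all arrivals of the processes of $x$. The ranks of different clusters are distinct, so the weights

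$$w_x(c)=\frac{1}{J_x(c)(J_x(c)+1)}$$

sum to at most one. They depend on $\Pi$ but not on $q$.

Given $q\in\mathcal Q$ and $x\in\mathcal X_i$, put $u(c)=q_i(c|x)/r_i(c)$ and let $h_q(x)$ minimize $T_x(c)/u(c)$. These ratios are independent exponential variables with rates $q_i(c|x)$. So $h_q(x)$ has law $q_i(\cdot|x)$, and the minimum $\Theta$ is an independent exponential variable of mean one. In particular,

$$L(Q)-\hat L(Q)=\mathbb E_\Pi[L(h_q)-\hat L(h_q)].$$

Given $h_q(x)=c$ and $\Theta$, we have $T_x(c)=\Theta u(c)$, and each other process of $x$ is conditioned only to have no arrivals in an initial interval. The total rate is one, so $\mathbb E[J_x(c)\mid h_q(x)=c]\le1+u(c)$. Two applications of Jensen's inequality give

$$\mathbb E\ln J_x(h_q(x))\le D(q_i(\cdot|x)\|r_i)+\sum_{c:\,u(c)>0}q_i(c|x)\ln\Big(1+\frac1{u(c)}\Big)\le D(q_i(\cdot|x)\|r_i)+\ln2.$$

Since $J(J+1)\le2J^2$, we get $\mathbb E_\Pi\,\mathrm{cost}(h_q)\le2nj+3n\ln2\le B$, where $B=5nj$.

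Let $\Phi_s$ be the largest value of $|L(h)-\hat L(h)|$ over $\mathcal H_{2^sB}$, or zero if this set is empty. Then

$$|L(h_q)-\hat L(h_q)|\le\Phi_0+\sum_{s\ge1}\Phi_s\,\mathbf 1[\mathrm{cost}(h_q)>2^{s-1}B].$$

The inequalities of Markov and Hölder give

$$\sup_{q\in\mathcal Q}|L(Q)-\hat L(Q)|\le\sum_{s\ge0}2^{-3(s-1)/4}\,(\mathbb E_\Pi\Phi_s^4)^{1/4}.\tag{8}$$

Apply Theorems 1 and 4 for each fixed $\Pi$. By Jensen's inequality, the expectation of $(\mathbb E_\Pi\Phi_s^4)^{1/4}$ over the sample is at most $Kd^2\,2^{s/2}\sqrt{n(kj)^{1-1/d}/N}$. The series converges, so the left side of (8) has expectation at most $Kd^2\sqrt{n(kj)^{1-1/d}/N}$. By McDiarmid's inequality, it exceeds its expectation by more than $\sqrt{\ln(1/\delta')/(2N)}$ with probability at most $\delta'$.

For each $g$ there are at most $4^nn\le8^n$ choices of $(r_1,..,r_d,j)$. Take $\delta'=8^{-n}\pi(g)\delta$ and apply a union bound.

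Finally, let $q$ be arbitrary, and let $\bar q_i$ be the average of $q_i(\cdot|x)$ over $x\in\mathcal X_i$. By (2) there is $r_i\in\mathcal R_{m_i}$ with $\bar q_i\le2r_i$. Then

$$\sum_{x\in\mathcal X_i}D(q_i(\cdot|x)\|r_i)=n_iI_U(X_i;C_i)+n_iD(\bar q_i\|r_i)\le n_i(I_U(X_i;C_i)+1).$$

So $q$ is covered by $j=\lceil1+I(q)\rceil$, which is at most $n$ because $I(q)\le\ln n$. The contribution $\sqrt{n\ln8/(2N)}$ of the union bound is absorbed by the first term of (3). ∎

## 5. A Matching Lower Bound

We now show that the exponent $1-1/d$ is correct for both $k$ and $\ln m$. In this section $d\ge2$, the labels are binary, $m_i=m$ and $n_i=n/d\ge m$. We put $\ell=\lfloor\log_2m\rfloor$.

**Theorem 5.** *There is $\gamma_d>0$ such that, for every integer $k$ with $11d\le k\le\ell^{1/(d-1)}$, some table satisfies $k(g)\le k$ and*

$$V(g)\ge\gamma_d\,n\,(k\ell)^{1-1/d}\,\ell^{-22d/k}.\tag{9}$$

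In the construction, the name of a cluster stores part of the desired labeling. The table outputs one only when the stored parts agree, and this test keeps the slices simple. We also use a sparse pattern without large rectangles. Such patterns are a known source of matrices of small VC-dimension (Alon et al., 2016).

*Proof.* Let $b=\lfloor k/(11d)\rfloor\ge k/(22d)$ and $t=db$. Let $v$ be the largest multiple of $b$ with $2v^d/b\le\ell$. The multiple $b$ qualifies, since $2b^{d-1}\le k^{d-1}\le\ell$. Hence

$$\tfrac12(b\ell/2)^{1/d}\le v\le v^d/b\le\ell/2.\tag{10}$$

Split $[v]$ into $b$ *bands* of equal size.

*The pattern.* A *rectangle* in $[v]^d$ is the product of $t$ distinct tuples on a nonempty proper set $S$ of coordinates with $t$ distinct tuples on its complement. There are at most $2^dv^{dt}$ rectangles. Keep each point independently with probability $\frac12v^{-1/b}$. The expected number of rectangles kept in full is at most $2^{d-t^2}\le\frac14$. Deleting one point from each of them shows that there is a set $A\subseteq[v]^d$ with no rectangle and with $|A|\ge\frac14v^{d-1/b}$.

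*The table.* For $u\in[v]$, let $\Sigma_i(u)$ be the set of points of $[v]^d$ whose $i$-th coordinate lies in the band of $u$. A cluster of feature $i$ consists of a *position* $u_i\in[v]$ and a function $s_i:\Sigma_i(u_i)\to\{0,1\}$. By (10) there are $v2^{v^d/b}\le2^\ell$ clusters. We duplicate clusters to reach $m$, which does not affect the slice dimension.

Two clusters of different features are *compatible* if their functions agree wherever both are defined. A cell with positions $\bar u=(u_1,..,u_d)$ gets label one exactly when $\bar u\in A$, its clusters are pairwise compatible, and their common value at $\bar u$ is one.

*The shattered set.* In each $\mathcal X_i$ choose $\lfloor n_i/v\rfloor$ disjoint blocks, each identified with $[v]$. Place one copy of $A$ in the product of the first blocks, another in the product of the second blocks, and so on.

Extend any labeling of a copy to a function $\sigma$ on $[v]^d$. Give the value $u$ in the corresponding block of feature $i$ the cluster $(u,\sigma|_{\Sigma_i(u)})$. These clusters are pairwise compatible and reproduce the labeling. Different copies share no values, so

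$$V(g)\ge\lfloor n_i/v\rfloor\,|A|\ge\frac n{8d}\,v^{d-1}\,v^{-1/b}.$$

With (10) this gives (9).

*The slice dimension.* Fix a nonempty proper $S$. Call tuples of clusters on $S$ *rows* and tuples on its complement *columns*. A row *accepts* a column if their cell has label one. Let $\Gamma$ be a set of columns shattered by the rows. Each of them is accepted by some row, so its own clusters are pairwise compatible. Let $\Gamma_1$ contain one representative for each tuple of positions that occurs in $\Gamma$, and let $\Gamma_2=\Gamma\setminus\Gamma_1$.

The rows that accept all of $\Gamma_1$ shatter $\Gamma_2$. Such a row accepts a column of $\Gamma_2$ exactly when, for all $i\in S$ and $j\notin S$, the $j$-th functions of the column and of its representative agree on $\Sigma_i(u_i)\cap\Sigma_j(u_j)$. This condition depends on the row only through the bands of its positions. Hence $2^{|\Gamma_2|}\le b^d$, and $|\Gamma_2|\le t$.

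Let $\kappa=|\Gamma_1|$ and suppose that $\kappa\ge4t$. The *trace* of a row is the subset of $\Gamma_1$ that it accepts. At least $2^{\kappa-1}$ distinct traces have size at least $\kappa/2$. The position tuple of a row with such a trace forms points of $A$ with at least $\kappa/2$ of the column positions. Any $t$ column positions form points of $A$ with fewer than $t$ common row positions. So the number of position tuples of such rows is at most

$$t\binom\kappa t\Big/\binom{\lceil\kappa/2\rceil}t\le t4^t.$$

From each nonempty trace select a subset $W$ of at most $db=t$ columns such that, for every $j\notin S$, every band that occurs in coordinate $j$ of the trace also occurs there in $W$. We claim that a second row that has the same positions and accepts $W$ accepts the entire trace of the first row.

Take a column of that trace, and take $i\in S$ and $j\notin S$. Some member of $W$ has the same band in coordinate $j$. The $i$-th functions of both rows agree with the $j$-th function of that member on $\Sigma_i(u_i)\cap\Sigma_j(u_j)$, so they agree with each other there. Thus the second row is compatible with the column. Its own clusters are pairwise compatible because it accepts $W$. Membership of $\bar u$ in $A$ and the column's value at $\bar u$ are the same for both rows. This proves the claim.

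It follows that the positions of a row and its set $W$ determine its trace. There are at most $\sum_{i\le t}\binom\kappa i\le2^t(3/2)^\kappa$ choices of $W$. Therefore $2^{\kappa-1}\le t8^t(3/2)^\kappa$, which gives $(4/3)^\kappa\le16^t$ and $\kappa\le10t$. In all cases $|\Gamma|\le11t\le k$. ∎

**Corollary 1.** *Let $m$ be sufficiently large in terms of $d$, and let $k\ge\log_2\log_2m$ be an integer. Then, up to factors depending only on $d$,*

$$\max_{g:\,k(g)\le k}V(g)\ \asymp\ n\,\min\big\{\ln m,\ (k\ln m)^{1-1/d}\big\}.\tag{11}$$

*Proof.* The upper bounds are Theorem 4 and the count of $m^n$ clusterings. For the lower bound, apply Theorem 5 with $\min\{k,\lfloor\ell^{1/(d-1)}\rfloor\}$ in place of $k$. For large $m$ this number is at least $\max\{11d,\log_2\ell\}$, so the last factor in (9) is at least $2^{-22d}$. ∎

By the converse stated after Theorem 1, the quantity (11) is a lower bound on the sample complexity of every learning algorithm, even one that is given the table.

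## 6. Generalization Bound for Independent Features

The shattered set in Section 5 lies in small disjoint blocks, so a distribution on it makes the features strongly dependent. We show next that dependence is what causes the fractional power. The label may still depend on the features arbitrarily.

**Theorem 6.** *Let the features be independent under $p$, and fix a table with $k(g)=k$ and all $m_i\le m$. For a constant $K'$ depending only on $d$ and $n_y$,*

$$\mathbb E\sup_q|L(Q)-\hat L(Q)|\le K'\left(\sqrt{\frac{kn}N}+\frac{kn\ln\ln(3m)}N\right).\tag{12}$$

*Proof.* A stochastic clustering is a mixture of hard ones, so it suffices to treat hard clusterings. We first approximate each of them to accuracy $\varepsilon$ by a member of a small set.

For each $i$ and each tuple $(r_j)_{j\ne i}$ with $r_j\in\mathcal R_{m_j}$, apply Theorem 2 to the slices for $S=\{i\}$. Use the product of the $r_j$ with a uniform label as the distribution, and use accuracy $\varepsilon/(d2^dn_y)$. This gives a list of at most $(K'/\varepsilon)^k$ clusters of feature $i$.

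Now modify $h$ one feature at a time. At step $i$, the current clusters of the other features are independent of each other and of $X_i$. By (2), their joint law is at most $2^d\prod_{j\ne i}r_j$ for some tuple $(r_j)$. Move each value of feature $i$ to its representative in the corresponding list. Different predictions have different losses on at least one label, so this step changes the prediction with probability at most $\varepsilon/d$.

The final clustering is determined by $d$ tuples and one list entry per value. Hence it belongs to a fixed set of size at most $4^{dn}(K'/\varepsilon)^{kn}$.

We now use chaining. Put $\varepsilon_j=e^{-2^j}$ and $J=\lceil\log_2\ln(3m)\rceil$. For $0\le j<J$ let $h^j$ be the approximation of $h$ with accuracy $\varepsilon_j$, and let $h^J=h$. For every $j\le J$, the logarithm of the number of possible $h^j$ is at most $K'kn2^j$. By Hoeffding's inequality, the expected largest deviation over the possible $h^0$ is at most $K'\sqrt{kn/N}$.

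For $j<J$ there are at most $\exp(\theta N2^j)$ functions $\phi=\pm(f_{h^{j+1}}-f_{h^j})$, where $\theta=K'kn/N$. They satisfy $|\phi|\le1$ and $\mathbb E\phi^2\le2\varepsilon_j$. So for $\lambda>0$,

$$\ln\mathbb Ee^{\lambda(\phi-\mathbb E\phi)}\le2\varepsilon_j(e^\lambda-1-\lambda)\le\varepsilon_j\lambda^2e^\lambda.$$

Their expected largest deviation is therefore at most $\theta2^j/\lambda+\varepsilon_j\lambda e^\lambda$. Put $\beta_j=2^{j-1}e^{-2^{j-1}}$ and take $\lambda=2^{j-1}\min\{1,\sqrt{\theta/\beta_j}\}$. The bound is then at most $2\theta+3\sqrt{\theta\beta_j}$. Since $\sum_j\sqrt{\beta_j}$ converges, summing over $j<J$ gives (12). ∎

The double logarithm cannot be dropped from (12), or replaced by a smaller power of itself. In the following example $J$ is of order $\ln\ln m$.

**Theorem 7.** *For each integer $J\ge2$ there is a binary table with $d=2$, $m=(8J)^{2^J-1}$ and $k(g)\le2\log_2(2J)$ that has the following property. If $n_1=n_2\ge m$, the features are independent and uniform, the label is always one, and $N\le nJ/32$, then $\mathbb E\max_h(L(h)-\hat L(h))\ge5/8$.*

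*Proof.* Let $\Omega_0$ be a single point and let $\Omega_j=\Omega_{j-1}\times\Omega_{j-1}\times[8J]$. The clusters of both features are the elements of $\Omega_J$. For a row $\alpha$, put $\alpha_J=\alpha$ and let $\alpha_{j-1}$ be the first component of $\alpha_j$. For a column $\beta$, define $\beta_j$ in the same way using second components. Set $g(\alpha,\beta)=1$ exactly when $\alpha_j=\beta_j$ for some $j\in[J]$.

Consider $\kappa$ columns and a row that accepts at least one of them. The largest level $j$ at which a match occurs, together with a matching column, determines $\alpha_1,..,\alpha_j$. It therefore determines which of the columns are accepted. Shattering thus requires $2^\kappa\le\kappa J+1$, so $\kappa\le2\log_2(2J)$. The same holds with rows and columns exchanged.

Call an example *crowded* if one of its values occurs in at least $J$ other examples of the sample. By Markov's inequality this has probability at most $2N/(n_1J)\le1/8$. The remaining examples form a bipartite multigraph of maximum degree at most $J$. By König's edge coloring theorem, they are covered by $J$ perfect matchings between $\mathcal X_1$ and $\mathcal X_2$.

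We build the clusters level by level. At level $j$, give both members of each pair in the $j$-th matching the same triple. It consists of their two states at level $j-1$ and a fresh uniform element of $[8J]$. Every matched pair receives label one, so $\hat L(h)$ is at most the fraction of crowded examples.

Any other pair receives label one with probability at most $J/(8J)$. The expected fraction of all pairs with label one is thus at most $J/n_1+1/8\le1/4$. So some choice of the random elements gives $L(h)\ge3/4$. ∎

## 7. Applications

**When the classical term is tight.** Let $d=2$, $n_1=n_2$ and $m_1=m_2=m$. Every nonconstant table satisfies

$$\tfrac12\,n\,k(g)\le V(g)\le Kn\sqrt{k(g)\ln m}.$$

For the lower bound, assign $k(g)$ values of one feature to the clusters in a shattered set. Each value of the other feature can then realize any loss pattern on them. Consequently, for a family of tables, $V(g)$ has order $n\ln m$ if and only if $k(g)$ has order $\ln m$. Counting clusterings gives the right answer for placing all the values exactly when it already gives the right answer for placing one.

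**Universal targets.** Let a bipartite graph have average degree $\Delta$. Suppose that every two-coloring of its edges has a homomorphism, preserving sides and colors, into a fixed two-colored $K_{m,m}$. Counting gives $m\ge2^{\Delta/2}$ (see Guśpiel & Gutowski, 2015, Lemma 6). The hypothesis says that the edges are shattered. So if the color matrix and its transpose have VC-dimension at most $k$, Theorem 4 gives $m\ge\exp(\Omega(\Delta^2/k))$.

**Other losses.** A loss $l$ with values in $[0,1]$ equals $\int_0^1\mathbf 1[l>\tau]\,d\tau$. Define the slices with the losses $\mathbf 1[l>\tau]$, and let $k(g)$ bound their VC-dimension for all $\tau$. The proof of Theorem 4 used the zero-one loss only to make the tuples $\bar x$ distinct. In general a shattered set contains at most $\log_2n_y$ examples with the same tuple, and we may keep one of each. Thus (4) holds with an extra factor $\log_2n_y$. Integrating the expected supremum over $\tau$ before applying McDiarmid's inequality gives (3), with an extra factor $\sqrt{\log_2n_y}$ in its first term.

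## 8. Discussion

The cost of learning a grid clustering depends on the table it feeds. If the slices have VC-dimension $k$, then a value costs a constant number of examples for a single feature and at most of order $k\ln\ln m$ for independent features. For arbitrary features it costs at most of order $(k\ln m)^{1-1/d}$, and Corollary 1 shows that this is attained.

Slices along several features at once cannot be omitted from Definition 1. Let $g_0$ be an $m\times m$ binary table of slice dimension $\lfloor\log_2m\rfloor$, and put $g(c_1,..,c_4)=\mathbf 1[c_1=c_2]\,\mathbf 1[c_3=c_4]\,g_0(c_1,c_3)$. Along any single feature, different clusters give label one to disjoint sets, so these slices have VC-dimension one. Yet on examples with $x_1=x_2$ and $x_3=x_4$ the table simulates $g_0$, so $V(g)$ has order $n\ln m$ when the $n_i$ are equal.

Our constants are large, so (3) improves the order of growth of (1) and will not give a better numerical value on small grids. The lower bound assumes features of equal size. For constant $k$, it determines the worst-case exponent of $\ln m$ only to within $22d/k$. The exact exponent for each fixed $k$, and the exact rate for features of very different sizes, remain open.
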